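# When the coderivative condition for control of strongly monotone variational inequalities cannot be improved

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ye's optimality condition for the control of a strongly monotone variational inequality places the multipliers in the Mordukhovich coderivative of a normal cone map. For separable Hilbert state spaces we determine which single elements of this coderivative can be deleted from the condition. If none can, the coderivative has a convex graph. In infinite dimensions and at nonzero normals we prove a converse: every such graph lies in another, with the same closed convex hull, from which nothing can be deleted. We also construct a measurable pointwise constraint for which nothing can be deleted. For this constraint, the minimizer of a linear-quadratic problem violates the pointwise, norm-limiting and mixed versions of the condition.

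## 1.1 INTRODUCTION

Let $V$ be a separable real Hilbert space, identified with its dual. Let $K\subset V$ be closed and convex, with normal cone map $N_K$ and metric projection $P_K$. Ye (1999) studied local solutions $(\bar y,\bar u)$ of

$$
\text{(OCVI)}\qquad \min J(y,u)\quad\text{s.t.}\quad u\in U_{ad},\quad -F(y,u)\in N_K(y)
$$

under the following assumptions.

**(A1)** $U_{ad}$ is a closed convex subset of an Asplund space $U$. It has nonempty interior in a closed subspace of finite codimension containing it.

**(A2)** $J$ is Lipschitz on a neighborhood of $(\bar y,\bar u)$.

**(A3)** $F$ is strictly differentiable at $(\bar y,\bar u)$. Near this point it is strongly monotone in $y\in K$, uniformly in $u\in U_{ad}$.

The model case is Lions' problem (P). There $J=g(y)+h(u)$ and $F=Ay-Bu-f$, with $U$ a Hilbert space, $A$ bounded and coercive, and $B$ compact.

Put $\bar v=-F(\bar y,\bar u)$. We call $(\eta,\xi)\in V\times V$ a *multiplier* if

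$$
0\in\partial J(\bar y,\bar u)+F'(\bar y,\bar u)^*\eta+(\xi,0)+\{0\}\times N(\bar u,U_{ad}).\tag{1.1}
$$

Ye proved that there is always a multiplier in the graph of the Mordukhovich coderivative,

$$
\mathcal M_K=\{(\eta,\xi):\xi\in D^*N_K(\bar y,\bar v)(\eta)\}.
$$

We ask whether a smaller set would do. Fix $K$, $\bar y$ and $\bar v\in N_K(\bar y)$. An *instance* is a problem (OCVI) together with a local solution $(\bar y,\bar u)$ satisfying (A1)–(A3) and $F(\bar y,\bar u)=-\bar v$. A *rule* is a subset of $V\times V$ that contains a multiplier of every instance. The rule $\mathcal M_K$ is *optimal* if no proper subset of it is a rule.

Write $P(w)=P_K(\bar y+\bar v+w)-\bar y$. Let $\mathcal E_K$ be the convex cone of pairs $(\eta,\xi)$ for which there is $\lambda\ge0$ with

$$
\langle\xi+\eta,p\rangle-\langle\eta,d\rangle\le\lambda\liminf_{t\downarrow0}\|t^{-1}P(td)-p\|\qquad\forall p,d\in V.\tag{1.2}
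$$

Our first result is a criterion for optimality.

**Theorem 1**

(i) *Let $B$ be a compact operator from a Hilbert space $U$ into $V$ with dense range. Every pair in $\mathcal E_K$ is the only multiplier at the unique global solution of an instance of* (P) *with $A=I$, $U_{ad}=U$, $g$ convex and Lipschitz, and $h$ convex and $C^1$.*

(ii) *If $(\eta,\xi)\notin\mathcal E_K$, then $\mathcal M_K\setminus\{(\eta,\xi)\}$ is a rule.*

(iii) *$\mathcal M_K$ is optimal if and only if $\mathcal M_K=\mathcal E_K$. It is then convex and contained in every rule. If $\dim V<\infty$, it is optimal if and only if $P_K$ is strictly differentiable at $\bar y+\bar v$.*

In finite dimensions, therefore, Ye's theorem can be improved at every nonsmooth point. In infinite dimensions, at nonzero normals and up to closure, convexity is the only restriction on which coderivative graphs can be optimal.

**Theorem 2** *Let $\dim V=\infty$ and $\bar v\ne0$. There is a closed convex set $K'\subset V$ with $\bar v\in N_{K'}(\bar y)$ such that $\mathcal M_{K'}$ is optimal and*

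$$
\mathcal M_K\subset\mathcal M_{K'}\subset\overline{\operatorname{conv}}\,\mathcal M_K .
$$

*In particular, if $\mathcal M_K$ is closed, then it is the optimal rule of some closed convex set if and only if it is convex.*

Optimal rules also occur for pointwise constraints. Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$.

**Theorem 3** *Let $V=L^2(0,1;\mathbb R^3)$, $\bar y=0$ and $\bar v=-e_3$. There is a measurable family of closed convex sets $C(x)\subset\mathbb R^3$ such that $K=\{y:y(x)\in C(x)\text{ a.e.}\}$ satisfies $\bar v\in N_K(0)$ and the following.*

(i) *$\mathcal M_K=\{(\eta,\xi):\eta_3=0\text{ a.e.}\}$, and this rule is optimal.*

(ii) *The smallest closed set containing a multiplier of every instance whose cost is strictly differentiable at the solution is $\{(\eta,\xi)\in\mathcal M_K:\langle\xi,\eta\rangle\ge0\}$.*

(iii) *Let $A=I$, $U_{ad}=U=V$, $(Bu)(x)=\int_x^1u$ and*

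$$
J(y,u)=\tfrac12\|B^*y-e_1\|^2+\tfrac\kappa2\|u\|^2 .
$$

*For large $\kappa$ and a suitable polynomial $f$, problem* (P) *has a unique global solution, with state $0$ and normal $\bar v$. Its only multiplier is $\eta=\xi=\frac12(1-x)e_1$. This pair belongs to neither the mixed nor the norm-limiting coderivative, and $\xi(x)\notin D^*N_{C(x)}(0,-e_3)(\eta(x))$ for every $x\in(0,1)$.*

In the variable $z=B^*y=\int_0^xy$, part (iii) is an $L^2$ tracking problem for $-d^2/dx^2$ with distributed control and the gradient constraint $z'(x)\in C(x)$. Part (ii) shows that, for general coercive operators, even the pointwise sign condition $\xi(x)\cdot\eta(x)\ge0$ can fail with a smooth cost.

Limiting normal cones are known to be very large in Lebesgue spaces (Mehlitz and Wachsmuth 2018) and in Sobolev spaces (Harder and Wachsmuth 2018). This does not show that their elements are needed. Indeed, Harder and Wachsmuth (2021) obtained the smaller pointwise condition for a class of complementarity problems in Lebesgue spaces. In finite dimensions, Gfrerer (2019) and Harder (2021) sharpened the coderivative condition for smooth data. Theorems 2 and 3 limit such improvements. We know of no earlier result showing that all elements created by the weak limits can be indispensable.

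Theorem 1 is related to the description of regular normals by smooth minimization problems (Rockafellar and Wets 1998, Theorem 6.11). Its finite-dimensional part uses the link between regularity of a Lipschitz graph and strict differentiability, due to Rockafellar (1985). Our sets descend from the nondifferentiable projections of Kruskal (1969) and Shapiro (1994). They exploit the difference between weak and strong second derivatives studied by Borwein and Noll (1994). We do not claim that $\mathcal E_K$ is always a rule, or that $\mathcal M_K$ is optimal for the classical obstacle problem.

§1.2 collects the tools and the basic construction. The three theorems are proved in §§1.3–1.5.

## 1.2 PRELIMINARIES

After a translation, $\bar y=0$. For a pair $(\eta,\xi)$, with or without indices, we write $\zeta=\xi+\eta$. The maps $P$, $I-P$ and $2P-I$ are nonexpansive and vanish at $0$.

**Definition 1** Let $\phi$ be a locally Lipschitz function on an Asplund space. We write $x^*\in\hat\partial\phi(x)$ if $\phi(x+d)-\phi(x)\ge\langle x^*,d\rangle-o(\|d\|)$, and use the same notation for lower semicontinuous functions. The set $\partial\phi(x)$ consists of the weak\* limits of sequences $x_k^*\in\hat\partial\phi(x_k)$ with $x_k\to x$.

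The map $w\mapsto(P(w),\bar v+w-P(w))$ is a bi-Lipschitz parametrization of the graph of $N_K$. In this parametrization the usual coderivatives read as follows.

**Definition 2** A pair $(\eta,\xi)$ is *regular at $w$* if

$$
\langle\zeta,P(w+d)-P(w)\rangle-\langle\eta,d\rangle\le o(\|d\|),\tag{1.3}
$$

that is, if $-\eta\in\hat\partial\langle-\zeta,P\rangle(w)$. The set $\mathcal M_K$ consists of the weak limits of pairs $(\eta_k,\xi_k)$ regular at points $w_k\to0$. Requiring norm convergence of $\eta_k$ gives the *mixed* coderivative. Requiring it of both sequences gives the *norm-limiting* one.

**Proposition 1** [Mordukhovich (2006), Theorems 2.33 and 3.49] *Let $\phi$ be locally Lipschitz on an Asplund space, and let $\varepsilon>0$.*

(a) *If $\psi$ is proper and lower semicontinuous and $\phi+\psi$ has a finite local minimum at $x$, then there are $x_1,x_2$ within $\varepsilon$ of $x$ such that $\hat\partial\phi(x_1)+\hat\partial\psi(x_2)$ contains an element of norm at most $\varepsilon$.*

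(b) *For any $a,b$ there are $x$ within $\varepsilon$ of $[a,b]$ and $x^*\in\hat\partial\phi(x)$ with $\langle x^*,b-a\rangle\ge\phi(b)-\phi(a)-\varepsilon$.*

**Proposition 2** [Krein (1947)] *A symmetric linear contraction from a closed subspace of $V$ into $V$ extends to a self-adjoint contraction on $V$. Among these extensions there are a smallest one, $T_-$, and a largest one, $T_+$.*

The real case follows by complexification, since $T_\pm$ commute with conjugation by uniqueness.

**Proposition 3** *In* (P) *let $f=\bar v$ and $U_{ad}=U$, let $B$ have dense range, and denote the state by $y(u)$. Let $g$ be convex and Lipschitz, with $g(0)=0$ and $\partial g(0)=\{-\xi-A^*\eta\}$. Suppose that*

$$
g(y(u))+\langle\eta,Bu\rangle\ge-o(\|u\|).
$$

*Then for some convex $C^1$ function $h$, the point $(0,0)$ is the unique global solution and $(\eta,\xi)$ is its only multiplier.*

**Proof.** The left side is Lipschitz in $u$. It is therefore at least $-\omega(\|u\|)\|u\|$ everywhere, for some continuous strictly increasing $\omega$ with $\omega(0)=0$. Take $h(u)=\langle\eta,Bu\rangle+\int_0^{2\|u\|}\omega$. The reduced cost is positive for $u\neq0$, and $h'(0)=B^*\eta$. Since $B^*$ is injective, (1.1) determines first $\eta$ and then $\xi$. ∎

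**Proposition 4** *Let $H_t$ be bounded self-adjoint operators with $t^{-1}P(td)-H_td\to0$ as $t\downarrow0$, for every $d$. If $\zeta_t$ is bounded, $\zeta_t\rightharpoonup\xi+\eta$ and $H_t\zeta_t\rightharpoonup\eta$, then $(\eta,\xi)\in\mathcal E_K$.*

**Proof.** The left side of (1.2) equals $\lim_{t\downarrow0}\langle\zeta_t,p-t^{-1}P(td)\rangle$. ∎

We now construct a convex set whose projection resembles a prescribed operator at each small scale. Let $X$ be a Hilbert space. Let $\mathsf H(\theta)$, $\theta\ge0$, be a $C^2$ family of self-adjoint operators on $X$ with

$$
0\le\mathsf H\le I,\qquad\|\mathsf H'\|,\ \|\mathsf H''\|\le c_0 .
$$

For $L\ge1$ and $r>0$ put

$$
\ell(r)=L+\log(1+1/r),\qquad H_r=\mathsf H(\log\ell(r)),
$$

$$
\tilde H_r=\tfrac12I+(1-\ell(r)^{-1/2})(H_r-\tfrac12I),\qquad\Psi(s)=\tfrac12\langle\tilde H_{\|s\|}s,s\rangle,\quad\Psi(0)=0.\tag{1.4}
$$

We regard $X$ as a subspace of $X\times\mathbb R$, write $w_X$ for the component of $w$ in $X$, and set $H_rw=H_rw_X$.

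**Proposition 5** *Fix $L$ sufficiently large in terms of $c_0$. Then $\varphi=\Psi^*-\frac12\|\cdot\|^2$ is convex, continuous and nonnegative, with $\varphi(0)=0$. Let $C=\operatorname{epi}\varphi$, $\bar v=(0,-1)$ and $P(w)=P_C(\bar v+w)$.*

(a) *$\|P(w)-\nabla\Psi(w_X)\|\le4\|w\|^2$ for all $w$.*

(b) *There is a nondecreasing function $\epsilon$, depending only on $c_0$ and $L$, with $\epsilon(0+)=0$ and*

$$
\|P(w+td)-P(w)-tH_{\|w_X\|+t}\,d\|\le t\,\epsilon(\|w\|+t)\qquad(t>0,\ \|d\|\le1).
$$

(c) *$t^{-1}P(td)-H_td\to0$ uniformly for $d$ in any fixed ball, at a rate depending only on $c_0$, $L$ and the ball.*

(d) *If $(\eta,\xi)\in\mathcal M_C$, then there are $r_k\to0$ and $\zeta_k\rightharpoonup\zeta$ with $H_{r_k}\zeta_k\rightharpoonup\eta$.*

**Proof.** Since $|r\ell'|\le1$ and $|r^2\ell''|\le1$, we have

$$
\|H_r-H_\rho\|\le c_0\frac{\log(\rho/r)}{\ell(\rho)}\quad(r\le\rho),\qquad\|D^2\Psi(s)-\tilde H_{\|s\|}\|\le\frac{c}{\ell(\|s\|)}\quad(s\ne0),\tag{1.5}
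$$

where $c$ depends only on $c_0$. The spectrum of $\tilde H_r$ lies in $[\frac12\ell^{-1/2},1-\frac12\ell^{-1/2}]$. For large $L$ it follows that $0\le D^2\Psi\le I$ away from $0$. Thus $\Psi$ is convex and $C^1$, with a nonexpansive gradient.

By Moreau (1965), $\varphi$ is then convex and $\nabla\Psi=(I+\partial\varphi)^{-1}$. The bounds $0\le\Psi\le\frac12\|\cdot\|^2$ give $\varphi\ge0=\varphi(0)$. Quadratic growth of $\Psi$ at infinity makes $\varphi$ continuous.

For $\|w\|>\frac12$, (a) follows from nonexpansiveness. For $\|w\|\le\frac12$ the point $\bar v+w$ lies outside $C$, so

$$
P(w)=(p,\varphi(p)),\qquad w-P(w)=(\mu q,1-\mu),\qquad q\in\partial\varphi(p).
$$

Hence $p,q,\mu$ are Lipschitz in $w$, with $\|p\|\le\|w\|$, $|1-\mu|\le\|w\|$ and $\|q\|\le2\|w\|$. With $\sigma=p+q$ we get

$$
p=\nabla\Psi(\sigma),\qquad\sigma=w_X+(1-\mu)q,\qquad0\le\varphi(p)\le\langle p,q\rangle .
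$$

This proves (a).

On the ball $\|w\|\le\delta\le\frac12$, both $(1-\mu)q$ and $\varphi(p)$ have Lipschitz constants $O(\delta)$. Also $\frac12\|\sigma\|\le\|w_X\|\le\frac32\|\sigma\|$, because $w_X=p+\mu q$ and $\langle p,q\rangle\ge0$. By (1.5), at a point $w$ with $r=\|w_X\|>0$, the local Lipschitz constant of $P-H_r$ therefore tends to zero uniformly as $\|w\|\to0$.

Let $d_X\ne0$ and $\rho=\|w_X\|+t$. Integration along $[w,w+td]$ bounds the left side of (b), divided by $t$, by

$$
o(1)+\frac{c_0\|d_X\|}{\ell(\rho)}\int_0^1\log\frac{\rho}{\|w_X+\tau td_X\|}\,d\tau\qquad\text{as }\|w\|+t\to0 .
$$

Put $a=\|w_X\|$ and $b=t\|d_X\|$. The integrand is at most $\log(1/\|d_X\|)+\log\frac{a+b}{|a-\tau b|}$. The last fraction is at most $3$ if $a\ge2b$, and at most $3/|a/b-\tau|$ otherwise. So $\|d_X\|$ times the integral is bounded by an absolute constant. This proves (b), the case $d_X=0$ following by continuity.

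Part (c) follows from (b) at $w=0$ and (1.5). If $(\eta,\xi)$ is regular at $w$, then (1.3) and (b) give

$$
\|H_{\|w_X\|+t}\,\zeta-\eta\|\le\epsilon(\|w\|+t)\|\zeta\|+o(1)\qquad(t\downarrow0),
$$

and (d) follows. ∎

## 1.3 PROOF OF THE CRITERION FOR OPTIMALITY

**Proof of Theorem 1(i).** Let $(\eta,\xi)$ satisfy (1.2). The function

$$
\phi(p,d)=\lambda\|P(d)-p\|-\langle\zeta,p\rangle+\langle\eta,d\rangle
$$

is Lipschitz, say with constant $\Lambda$. By (1.2), $\liminf_{t\downarrow0}\phi(tp,td)/t\ge0$, and the Lipschitz property makes this uniform on compact sets of $(p,d)$.

Choose increasing finite-dimensional subspaces $V_k$ with dense union, and let $Q_k$ be the orthogonal projections onto them. For $A=I$ and $f=\bar v$ the state is $y=P(Bu)$. For fixed $k$, the points $(Q_ky,Bu)/\|u\|$ lie in a compact set. Hence there are $r_k\downarrow0$ such that

$$
-\langle\zeta,y\rangle+\langle\eta,Bu\rangle=\phi(y,Bu)\ge-\|u\|/k-\Lambda\operatorname{dist}(y,V_k)\qquad(\|u\|\le r_k).
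$$

Define

$$
\gamma(y)=\sup_k\{\Lambda\operatorname{dist}(y,V_k)-r_{k+1}/k\},\qquad g(y)=\gamma(y)-\langle\zeta,y\rangle .
$$

The function $\gamma$ is convex, Lipschitz and nonnegative, and $\gamma(0)=0$. For fixed $d$ and $n$ and small $t$, the terms with $k<n$ are negative at $td$. Thus $\gamma(td)\le t\Lambda\operatorname{dist}(d,V_n)$, and so $\partial g(0)=\{-\zeta\}$.

For $r_{k+1}<\|u\|\le r_k$ we have $g(y)+\langle\eta,Bu\rangle\ge-2\|u\|/k$. Proposition 3 applies. ∎

**Proof of Theorem 1(ii).** Take an instance, normalized so that $\bar u=0$ and $J(0,0)=0$. Write

$$
F(y,u)=-\bar v+Ay-Bu+E(y,u),
$$

where $(A,-B)=F'(0,0)$. Put $Z(y,u)=y-Ay+Bu$ and $\pi(p,w)=\|P(w)-p\|$.

*Step 1: a version of Ye's exact penalty.* By (A3), $A$ is coercive on $K-K$, and hence on the closed span of $K$. So the variational inequality $\bar v+b-Ay\in N_K(y)$ has a unique solution $S(b)$, which is Lipschitz in $b$.

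By strict differentiability and the contraction principle, the equation $y=S(Bu-E(y,u))$ has a solution $S(Bu)+o(\|u\|)$ for small $u\in U_{ad}$. This solution is feasible for (OCVI).

For arbitrary $(y,u)$, the point $y'=P(Z(y,u))$ satisfies $y'=S(Bu+(I-A)(y-y'))$. Thus $\|y-S(Bu)\|\le c\,\pi(y,Z(y,u))$. Local optimality and (A2) now give $\Lambda>0$ with

$$
J(y,u)+\Lambda\pi(y,Z(y,u))\ge-o(\|(y,u)\|)\qquad(u\in U_{ad}).\tag{1.6}
$$

*Step 2: a multiplier adapted to a direction.* Fix $p_0,d_0\in V$ and put $\delta=\liminf_{t\downarrow0}\|t^{-1}P(td_0)-p_0\|$. We claim that some multiplier in $\mathcal M_K$ satisfies

$$
\langle\zeta,p_0\rangle-\langle\eta,d_0\rangle\le\Lambda\delta.\tag{1.7}
$$

Given $\varepsilon>0$, choose $r\le\varepsilon$ so that the left side of (1.6) is at least $-\varepsilon\|(y,u)\|$ when $\|(y,u)\|\le r$. For such $(y,u)$ with $u\in U_{ad}$, for $p,w\in V$ and for $0\le\tau\le t$, let

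$$
D=\|p-y-\tau p_0\|+\|w-Z(y,u)-\tau d_0\|,
$$

$$
\Theta=J(y,u)+\Lambda\pi(p,w)+2\Lambda D+2\varepsilon\|(y,u)\|-(\Lambda\delta+\varepsilon)\tau .
$$

Since $\pi$ is nonexpansive in each variable, $\Theta\ge\varepsilon\|(y,u)\|+\Lambda D-c\tau$. So for small $t$, every point with $\Theta<0$ has $\tau>0$ and $\|(y,u,p,w)\|<r$. By the definition of $\delta$, there are arbitrarily small $t$ for which $\Theta<0$ at $(0,0,tp_0,td_0,t)$. Fix such a $t$.

Ekeland's principle gives a point with $\Theta<0$ that minimizes $\Theta$ plus $\varepsilon$ times the distance to that point. Apply Proposition 1(a) there, taking $J(y,u)+\Lambda\pi(p,w)$ as the Lipschitz part. The remaining terms and the constraints are convex.

At points of norm $O(\varepsilon)$ we obtain $j\in\hat\partial J$, $(\zeta,-\eta)\in\hat\partial(\Lambda\pi)$ and a normal $\nu$ to $U_{ad}$. The $p$- and $w$-components show that the subgradients of the two norms in $2\Lambda D$ are $-\zeta+O(\varepsilon)$ and $\eta+O(\varepsilon)$. With $\xi=\zeta-\eta$, the other components give

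$$
j+(\xi+A^*\eta,\ \nu-B^*\eta)=O(\varepsilon),\qquad\langle\zeta,p_0\rangle-\langle\eta,d_0\rangle\le\Lambda\delta+O(\varepsilon).\tag{1.8}
$$

The inequality holds because the constraint $\tau\ge0$ is inactive.

The function $\pi$ is constant along $d\mapsto(p+P(w+d)-P(w),w+d)$. Hence $(\eta,\xi)$ is regular at a point of norm $O(\varepsilon)$. The elements $j,\eta,\xi$ are bounded as $\varepsilon\to0$, and so is $\nu$ by (1.8). Dual balls of Asplund spaces are weak\* sequentially compact, so passing to the limit proves the claim.

*Step 3.* A pair outside $\mathcal E_K$ violates (1.7) for some $(p_0,d_0)$. For this direction, Step 2 gives a different multiplier in $\mathcal M_K$. ∎

**Proof of Theorem 1(iii).** By (i) and (ii), $\mathcal E_K$ is the intersection of all rules, and $\mathcal M_K$ is optimal exactly when it equals $\mathcal E_K$.

Let $\dim V<\infty$ and $\mathcal M_K=\mathcal E_K$. Given $\zeta$, take any $-\eta_\pm\in\partial\langle\mp\zeta,P\rangle(0)$. Apply (1.2) to the pairs $(\eta_\pm,\pm\zeta-\eta_\pm)$, with $p$ a cluster point of $t^{-1}P(td)$, and add. This gives $\langle\eta_++\eta_-,d\rangle\ge0$ for all $d$. Both subdifferentials are therefore singletons. A Lipschitz function on $\mathbb R^n$ with a single limiting subgradient at a point is strictly differentiable there (Rockafellar and Wets 1998, Theorem 9.18), so $P$ is strictly differentiable at $0$.

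Conversely, strict differentiability gives $\eta=P'(0)^*\zeta$ on $\mathcal M_K$, and then (1.2) holds with $\lambda=\|\zeta\|$. ∎

**Remark 1** If $J$ is strictly differentiable, the multiplier of Step 2 satisfies $\langle\xi,\eta\rangle\ge0$, by the usual argument for C-stationarity. Indeed, by (1.8) the approximating pairs satisfy $\xi_k+A^*\eta_k\to\xi+A^*\eta$ in norm. By (1.3) and the nonexpansiveness of $2P-I$, we have $\|\xi_k-\eta_k\|\le\|\xi_k+\eta_k\|$, that is, $\langle\xi_k,\eta_k\rangle\ge0$. Since $P$ is constant along $K^\perp$, each $\eta_k$ lies in the closed span of $K$, where $A$ is coercive. Hence

$$
\langle\xi+A^*\eta,\eta\rangle\ge\liminf_k\langle A\eta_k,\eta_k\rangle\ge\langle A\eta,\eta\rangle .
$$

## 1.4 PROOF OF THE EXISTENCE OF OPTIMAL RULES

**Proof of Theorem 2.** After a dilation, $\|\bar v\|=1$. Put $X=\bar v^\perp$ and identify $V$ with $X\times\mathbb R$ so that $\bar v=(0,-1)$. We first find a subspace between $\mathcal M_K$ and its closed convex hull, and then realize it as an optimal rule.

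*Step 1: the smooth directions.* Let $\Delta(d)=t^{-1}(P(w+td)-P(w))$. Limits of $\Delta$ are taken as $w\to0$ and $t\downarrow0$. Let $Y$ be the set of $e$ for which $\Delta(e)$ has a norm limit $H_0e$. Since the base point may vary and $P$ is Lipschitz, $Y$ is a closed subspace and $H_0$ is linear.

The map $P_K$ is constant on the ray from $z$ in the direction $z-P_Kz$, and this direction tends to $\bar v$ as $z\to\bar v$. Hence $\bar v\in Y$ and $H_0\bar v=0$.

Since $P$ is the gradient of a $C^1$ function,

$$
\langle P(w+td)-P(w),e\rangle=\lim_{s\downarrow0}\int_0^t\Big\langle\frac{P(w+\tau d+se)-P(w+\tau d)}{s},d\Big\rangle\,d\tau .
$$

It follows that

$$
\langle\Delta(d),e\rangle\to\langle d,H_0e\rangle\qquad(d\in V,\ e\in Y).\tag{1.9}
$$

Thus $T_0=2H_0-I$ is a symmetric contraction on $Y$. With $T_\pm$ from Proposition 2, put

$$
T=\tfrac12(T_-+T_+),\qquad H=\tfrac12(I+T),\qquad G=(H-H^2)^{1/2}.
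$$

Both $H$ and $G$ vanish at $\bar v$ and take values in $X$.

*Step 2: the remaining directions.* We claim that

$$
\limsup\|\Delta(d)-Hd\|\le\sqrt2\,\|Gd\|\qquad(d\in V).\tag{1.10}
$$

For $d\in Y$ the left side is zero. Otherwise take a sequence realizing the upper limit, along which $2\Delta(d)-d\rightharpoonup a$.

For $e\in Y$ we have $\Delta(d+e)=\Delta(d)+H_0e+o(1)$, so $\|a+T_0e\|\le\|d+e\|$. Together with (1.9), this shows that $d\mapsto a$ extends $T_0$ to a symmetric contraction on $Y+\mathbb Rd$. Extend it further to a self-adjoint contraction $T_1$ on $V$.

Since $T_-\le T_1\le T_+$, the operator $T_2=2T-T_1$ is also a contraction. The numbers

$$
q_i=\|d\|^2-2\langle T_id,Td\rangle+\|Td\|^2\qquad(i=1,2)
$$

are therefore nonnegative, and $q_1+q_2=8\|Gd\|^2$. Along the chosen sequence,

$$
4\lim\|\Delta(d)-Hd\|^2=\lim\|2\Delta(d)-d-Td\|^2\le q_1 .
$$

This proves (1.10).

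*Step 3: the intermediate subspace.* Let $Q$ be the orthogonal projection of $X$ onto $\{z\in X:Gz\perp Y\}$, and put

$$
\mathcal L=\{(\eta,\xi):\eta-H\zeta\in\operatorname{ran}GQ\}.
$$

Let $(\eta,\xi)\in\mathcal M_K$, and let $\lambda$ bound the norms of the approximating $\zeta_k$. By (1.3),

$$
\langle H\zeta-\eta,d\rangle\le\lambda\limsup\|\Delta(d)-Hd\|\qquad(d\in V).
$$

So $\eta-H\zeta$ is orthogonal to $Y$. By (1.10) and the Riesz theorem it lies in the range of $G$. Hence $\mathcal M_K\subset\mathcal L$.

Next suppose that $\langle\zeta,p\rangle\le\langle\eta,d\rangle$ on $\mathcal M_K$. We show that $\Delta(d)\to p$. If not, there is a sequence of quotients $\Delta_k$ with $\|p-\Delta_k\|\ge\varepsilon>0$. Put $\zeta_k=(p-\Delta_k)/\|p-\Delta_k\|$. Proposition 1(b), applied to $\langle-\zeta_k,P\rangle$, gives pairs regular at points tending to $0$, with

$$
\|\eta_k\|\le1,\qquad\langle\zeta_k,p\rangle-\langle\eta_k,d\rangle\ge\varepsilon/2 .
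$$

A weak limit of these pairs contradicts the supposition.

Thus $d\in Y$ and $p=Hd$, so $\langle\zeta,p\rangle=\langle\eta,d\rangle$ on $\mathcal L$. Since $\mathcal M_K$ is a cone, the bipolar theorem gives $\mathcal L\subset\overline{\operatorname{conv}}\,\mathcal M_K$.

*Step 4: realization.* On $X\oplus X$ let

$$
\hat H=\begin{pmatrix}I&0\\0&Q\end{pmatrix}\begin{pmatrix}H&G\\G&I-H\end{pmatrix}\begin{pmatrix}I&0\\0&Q\end{pmatrix}.
$$

The middle factor is an orthogonal projection (the Halmos dilation of $H$), so $0\le\hat H\le I$.

Give $X$ a compatible complex structure, and choose increasing finite-dimensional complex subspaces $X_k$, $k\ge0$, with dense union. Since $\dim X=\infty$, there are unitaries $W_k:X\to X\oplus X$ with $W_kd=(d,0)$ on $X_k$. By the spectral theorem, $W_k^*W_{k+1}=e^{iS_k}$, where $S_k$ is self-adjoint, $\|S_k\|\le\pi$ and $S_k=0$ on $X_k$.

Let $\chi$ be smooth on $[0,1]$, equal to $0$ near $0$ and to $1$ near $1$. Set $W_{k+\theta}=W_ke^{i\chi(\theta)S_k}$ for $0\le\theta\le1$. This path has bounded first and second derivatives. As $\theta\to\infty$,

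$$
W_\theta d\to(d,0),\qquad W_\theta^*(a,b)\rightharpoonup a .
$$

Apply Proposition 5 to $\mathsf H(\theta)=W_\theta^*\hat HW_\theta$, and call the resulting set $K'$.

Let $(\eta,\xi)\in\mathcal M_{K'}$. Take $r_k,\zeta_k$ from Proposition 5(d), and put $\theta_k=\log\ell(r_k)$. Along a subsequence, $W_{\theta_k}(\zeta_k)_X\rightharpoonup(\zeta_X,z)$ for some $z$. For $d\in X$,

$$
\langle\eta,d\rangle=\lim_k\langle\hat HW_{\theta_k}(\zeta_k)_X,W_{\theta_k}d\rangle=\langle H\zeta+GQz,d\rangle .
$$

Since $\eta\in X$, we obtain $\mathcal M_{K'}\subset\mathcal L$.

Conversely, let $\eta=H\zeta+GQz$. The vectors $\zeta_t=W_{\log\ell(t)}^*(\zeta_X,z)+\zeta-\zeta_X$ are bounded, and they satisfy $\zeta_t\rightharpoonup\zeta$ and $H_t\zeta_t\rightharpoonup\eta$. Propositions 4 and 5(c) give $\mathcal L\subset\mathcal E_{K'}$.

By Theorem 1, $\mathcal E_{K'}\subset\mathcal M_{K'}$. Hence $\mathcal M_{K'}=\mathcal L=\mathcal E_{K'}$, and this rule is optimal. ∎

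## 1.5 PROOF OF THE RESULTS FOR A POINTWISE CONSTRAINT

Identify $\mathbb R^3$ with $X\times\mathbb R$, where $X=\mathbb C$, and denote complex conjugation by $s\mapsto s^c$. For $k\ge0$ put $r_k=\exp(-e^{k+1})$. Choose increasing powers of two $N_k\ge2^k/r_k$, and let $\rho_k(x)=(-1)^{\lfloor2N_kx\rfloor}$.

Fix a real $\beta\in C_c^\infty(-1,1)$ with $\beta(\theta)^2+\beta(\theta-1)^2=1$ on $[0,1]$. Define

$$
\alpha(x,\theta)=\sum_{k\ge0}i^k\beta(\theta-k)\rho_k(x),\qquad\mathsf H(x,\theta)s=\tfrac12\big(s+\alpha(x,\theta)s^c\big).
$$

At most two consecutive terms of the sum are nonzero, and they are orthogonal in $\mathbb C$. So $|\alpha|=1$, and $\mathsf H(x,\theta)$ is the orthogonal projection onto a line in $X$. Its first two derivatives in $\theta$ are bounded uniformly in $x$.

Let $C(x)$ be the set given by Proposition 5, with the same $L$ for all $x$. The functions $\Psi$ and $\varphi$ are measurable in $x$. Hence $C(\cdot)$ is measurable and $P_K$ acts pointwise.

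Put $a_t(x)=\alpha(x,\log\ell(t))$. Once $\log\ell(t)\ge k$, the function $a_t$ has period $1/N_k$ and mean zero. Thus $a_t\to0$ weak\* in $L^\infty$ as $t\downarrow0$.

**Proof of Theorem 3(i).** Let $\eta_3=0$, and put

$$
\eta_t=\eta+a_t\eta^c,\qquad\xi_t=\xi-a_t(\xi_X)^c.\tag{1.11}
$$

Then $\eta_t\rightharpoonup\eta$, $\xi_t\rightharpoonup\xi$ and $H_t(\xi_t+\eta_t)=\eta_t$. By Proposition 5(c) and dominated convergence, $t^{-1}P(td)-H_td\to0$ in $V$ for every $d$. Proposition 4 gives $(\eta,\xi)\in\mathcal E_K$.

Conversely, let $(\eta_k,\xi_k)\rightharpoonup(\eta,\xi)$ be pairs regular at points $w_k\to0$. Choose $\delta_k\downarrow0$ so that the measure of $\Omega_k=\{|w_k|\le\delta_k\}$ tends to $1$. For $0<t\le\delta_k$ put

$$
\Pi_k(x)=H_{|(w_k)_X(x)|+t}(x).
$$

Let $d$ be the unit vector field in the direction of $\Pi_k\zeta_k-\eta_k$ where this is nonzero in $\Omega_k$, and let $d=0$ elsewhere. Test (1.3) with $td$ and use Proposition 5(b) pointwise. For $t$ small enough, depending on $k$, we obtain

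$$
\int_{\Omega_k}|\Pi_k\zeta_k-\eta_k|\,dx\le\epsilon(2\delta_k)\|\zeta_k\|+1/k .
$$

Thus $\eta_k-\Pi_k\zeta_k\to0$ in measure. The sequences are bounded in $L^2$, and $\Pi_k(x)$ is an orthogonal projection onto a line in $X$. Consequently

$$
(\eta_k)_3\to0\quad\text{and}\quad\xi_k\cdot\eta_k\to0\quad\text{in measure}.\tag{1.12}
$$

In particular $\eta_3=0$. Hence $\mathcal M_K=\mathcal E_K=\{\eta_3=0\}$. ∎

**Proof of Theorem 3(ii).** By Remark 1, the stated set contains a multiplier of every instance in question. The pairs with $\eta_3=0$ and $\langle\xi,\eta\rangle>0$ are dense in it. So it suffices to make each such pair the only multiplier of an instance with $C^1$ cost. By scaling, assume $\|\eta\|=1$.

We first construct a bounded, coercive, complex-linear operator $M$ on $L^2(0,1;\mathbb C)$ with

$$
M\eta^c=(\xi_X)^c,\qquad\|Ma_t-a_tM\|\to0\quad(t\downarrow0).\tag{1.13}
$$

The method is the iteration behind the transitivity theorem of Kadison (1957). Let $(\cdot|\cdot)$ be the complex inner product. Put $p=\eta^c$, $q=(\xi_X)^c$, $b=(q|p)$ and $q^\perp=q-bp$. The operator

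$$
M_0\phi=b\phi+(\phi|p)q^\perp-(\phi|q^\perp)p
$$

maps $p$ to $q$ and is coercive with constant $\operatorname{Re}b=\langle\xi,\eta\rangle$.

For a bounded complex-linear $T$, let $(T_{jl})$ be the matrix of its compression to the step functions of mesh $2^{-n}$. Define

$$
(T^{[n]}\phi)(x+j2^{-n})=\sum_lT_{jl}\,\phi(x+l2^{-n})\qquad(0\le x<2^{-n}).
$$

Then $\|T^{[n]}\|\le\|T\|$, any coercivity constant is preserved, and $T^{[n]}\to T$ strongly. Moreover, $T^{[n]}$ commutes with $a_t$ for all small $t$.

Choose $n_j$ successively so that $d_{j+1}=(M_j-M_j^{[n_j]})p$ has norm at most $2^{-j-2}\operatorname{Re}b$, and set $M_{j+1}\phi=(\phi|p)d_{j+1}$. The series $M=\sum_{j\ge0}M_j^{[n_j]}$ converges in norm. Its sum satisfies (1.13) and is coercive with constant $\frac12\operatorname{Re}b$.

Take $A^*=M\oplus I$, $f=\bar v$, and $U$, $U_{ad}$, $B$ as in part (iii). By (1.11) and (1.13), $\xi_t+A^*\eta_t\to\xi+A^*\eta$ in norm.

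Let $y$ be the state of a control $u$ with $\|u\|=t$. Then $y=P(w)$, where $w=y-Ay+Bu=O(t)$. The functions $(y-H_tw)/t$ are bounded in $L^2$. By Proposition 5(c) and Chebyshev's inequality, they tend to zero in measure, uniformly in such $u$. Since $|\xi_t+\eta_t|\le2|\xi|+2|\eta|$ pointwise,

$$
\langle\xi_t+A^*\eta_t,y\rangle-\langle\eta_t,Bu\rangle=\langle\xi_t+\eta_t,y-H_tw\rangle=o(t).
$$

Compactness gives $B^*\eta_t\to B^*\eta$. Proposition 3 therefore applies with the linear function $g(y)=-\langle\xi+A^*\eta,y\rangle$. ∎

**Proof of Theorem 3(iii).** Put

$$
m=Be_1=(1-x)e_1,\qquad\bar u=B^*m/(2\kappa),\qquad f=\bar v-B\bar u .
$$

For $u=\bar u+\tilde u$ the state is $y=P(w)$, where $w=B\tilde u$. We have $\|w\|_\infty\le\|\tilde u\|$ and $w'=-\tilde u$. Expanding the cost gives

$$
J(y,u)-J(0,\bar u)=\tfrac12\|B^*y\|^2-\langle m,y-\tfrac12w\rangle+\tfrac\kappa2\|\tilde u\|^2.\tag{1.14}
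$$

By (1.4), $\nabla\Psi(x,s)=\frac12s+\sum_k\rho_k(x)\Phi_k(s)$, where $\Phi_k$ is the gradient of

$$
\tfrac14\big(1-\ell(|s|)^{-1/2}\big)\,\beta(\log\ell(|s|)-k)\operatorname{Re}\big(i^k(s^c)^2\big).
$$

The maps $\Phi_k$ are Lipschitz uniformly in $k$, and $\Phi_k(s)=0$ for $|s|\le r_k$. The primitive $\int_0^x\rho_k$ is bounded by $1/N_k$ and vanishes at both endpoints. Integration by parts gives

$$
\Big|\int_0^1\rho_k\,m\cdot\Phi_k(w_X)\,dx\Big|\le\frac{c\|\tilde u\|}{N_k}\le c\,2^{-k}r_k\|\tilde u\| .
$$

This integral vanishes unless $r_k<\|\tilde u\|$. Summing over $k$ and using Proposition 5(a), we obtain

$$
|\langle m,y-\tfrac12w\rangle|\le(2c+4)\|\tilde u\|^2,
$$

with $c$ independent of $\kappa$. For $\kappa>4c+8$, (1.14) shows that $(0,\bar u)$ is the unique global solution.

Condition (1.1) reads $\xi+\eta=m$ and $B^*\eta=\kappa\bar u$. Its only solution is $\eta=\xi=m/2$, and for this pair $\xi(x)\cdot\eta(x)>0$ on $(0,1)$.

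Suppose that one of the sequences $\eta_k,\xi_k$ in Definition 2 converges in norm. Then $\xi_k\cdot\eta_k\rightharpoonup\xi\cdot\eta$ in $L^1$, and (1.12) forces $\xi\cdot\eta=0$ almost everywhere. This excludes the multiplier from the mixed and norm-limiting coderivatives.

Finally, each $H_r(x)$ is an orthogonal projection. By Proposition 5(d), every $\xi_0\in D^*N_{C(x)}(0,-e_3)(\eta_0)$ therefore satisfies $\xi_0\cdot\eta_0=0$. So the pointwise condition fails at every $x\in(0,1)$. ∎
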